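\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{rmk}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Hypothesis}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\tG}{\tilde{\mathbf{G}}}

\begin{document}

\title{Short proofs of a verification theorem and of a converse-type theorem for insider trading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short proofs of the two main theorems of Le\'on, Peralta and Rodr\'iguez on stochastic control with inside information. The first is a verification theorem for adapted classical solutions of a random HJB equation, under polynomial growth and moment conditions. It follows from one identity, obtained by the classical localization argument, and the original bound on the gradient is not needed. The second concerns a wealth equation driven by a forward integral, with bounded interest rate and with volatility bounded above and away from zero. It says that if a certain quadratic cost attains a finite minimum, then the Brownian motion is a semimartingale for the insider on the trading interval. Our proof perturbs the optimal control in a direction whose wealth is explicit. It uses no It\^o integral and identifies the information drift. For this cost we also determine exactly when a finite minimum is attained.
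\end{abstract}

\small
\tableofcontents
\normalsize

\section{Introduction}

It\^o \cite{ito} observed that a Brownian motion $B$ may remain a semimartingale when information about its future is added to its filtration. Pikovsky and Karatzas \cite{PK} used such enlargements to study an insider, an investor who knows a random variable $L$ before trading starts. The forward integral of Russo and Vallois \cite{RV} gives a meaning to the wealth of this investor even when the semimartingale property is not known in advance (see Le\'on et al.\ \cite{LNN}).

For logarithmic utility, Biagini and {\O}ksendal \cite{BO} showed by a first-variation argument that the existence of an optimal portfolio forces the semimartingale property. Coviello and Russo \cite{CR} extended this to processes of finite quadratic variation. Ankirchner and Imkeller \cite{AI}, and Larsen and \v{Z}itkovi\'c \cite{LZ}, reached the same conclusion from boundedness of the expected utility. The short proof in \cite{LZ} rests on the density of simple processes and on the Riesz representation theorem.

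Le\'on, Peralta and Rodr\'iguez \cite{LPR} approached the insider's problem through the Hamilton--Jacobi--Bellman (HJB) equation. They proved a verification theorem for an initially enlarged filtration \cite[Theorem 3.2]{LPR}, and a converse-type theorem for a quadratic cost \cite[Theorem 4.5]{LPR}. We prove both, without using any result of \cite{LPR}.

Our first goal is the verification theorem. The proof in \cite{LPR}, the only one we know, has three stages: a second-moment estimate on bounded domains, which uses a bound on the gradient; an exhaustion of general domains; and an argument by contradiction for optimality. We replace them by one sequence of stopping times and one passage to the limit, and the gradient bound disappears from the hypotheses. The device is the localization familiar for deterministic solutions of the HJB equation (see Pham \cite[Section 3.5]{Pham}, and Fleming and Soner \cite{FS}). We claim no simplification of that classical case. The point is that the enlarged filtration calls for no additional estimate.

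Our second goal is the converse-type theorem, and here the argument itself changes. In \cite{LPR}, following \cite{BO}, the optimal control is perturbed by step processes. This shows that the It\^o integral of the discounted volatility is a semimartingale in the larger filtration. One then recovers $B$ by a second stochastic integration, which requires comparing integrals taken in two filtrations. We perturb instead by the \emph{reciprocal} of the discounted volatility, up to a stopping time. The discounted gain of this strategy is an increment of $B$ plus a Lebesgue integral, so the first-order condition is already the decomposition of $B$. No It\^o integral, density argument or representation theorem is involved. The use of a first variation comes from \cite{BO}, and the final test with stopping times is the standard one, also used in \cite{LZ}.

Section \ref{sec:problem} fixes the control problem, and Section \ref{sec:ver} proves the verification theorem. Section \ref{sec:conv}, which can be read independently, contains the converse-type theorem and a criterion for the existence of an optimal control. Section \ref{sec:ex} gives two examples. The second shows that the semimartingale property alone does not guarantee a minimizer of finite cost.

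\section{The control problem in an initially enlarged filtration}\label{sec:problem}

Let $B$ be a Brownian motion on $[0,T]$, defined on a complete probability space, and let $\mathbf{F}=\{\mathcal{F}_s\}$ be its augmented filtration. Given a random variable $L$, let $\mathbf{G}$ be the smallest right-continuous filtration containing $\{\mathcal{F}_s\vee\sigma(L)\}$. In this section and the next we assume that
\begin{equation}\label{eq:dec}
B_s=\tilde B_s+\int_0^s\alpha_q\,dq,\qquad s\in[0,T],
\end{equation}
where $\tilde B$ is a $\mathbf{G}$-Brownian motion and the information drift $\alpha$ is $\mathbf{G}$-progressive with integrable paths.

Let $U\subset\R$ be closed, $\mathcal{O}\subset\R$ open, $t_0\in[0,T)$ and $Q=(t_0,T)\times\mathcal{O}$. The coefficients $b,\sigma:Q\times U\to\R$ and the costs $\ell:Q\times U\to\R$ and $\psi:\bar Q\to\R$ are measurable. For some $C>0$ and $k\in\mathbb{N}$,
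\begin{equation}\label{eq:growth}
|\ell(s,y,u)|\le C(1+|y|^k+|u|^k),\qquad |\psi(s,y)|\le C(1+|y|^k).
\end{equation}
By \eqref{eq:dec}, the controlled equation $dX=b\,ds+\sigma\,dB$ started at $(t,x)\in Q$ reads
\begin{equation}\label{eq:state}
dX_s=\bigl(b(s,X_s,u_s)+\alpha_s\sigma(s,X_s,u_s)\bigr)ds+\sigma(s,X_s,u_s)\,d\tilde B_s,\qquad X_t=x.
\end{equation}

\begin{defi}
The class $\A(t,x)$ of admissible controls consists of the $\mathbf{G}$-progressive $U$-valued processes $u$ such that $\E\int_t^T|u_s|^jds<\infty$ for every $j\in\mathbb{N}$, and \eqref{eq:state} has a continuous adapted solution $X$ on $[t,\tau]$, where
\[
\tau=\inf\{s\ge t:(s,X_s)\notin Q\}\le T.
\]
\end{defi}

In \cite{LPR} the coefficients also satisfy smoothness, Lipschitz and linear growth conditions, and $\alpha\in L^p([0,T]\times\Omega)$ for some $p>1$. We do not use these conditions. Should uniqueness fail without them, each control is considered together with a chosen solution.

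The cost functional and the value function are
\[
\J(t,x;u)=\E\left(\int_t^\tau\ell(s,X_s,u_s)\,ds+\psi(\tau,X_\tau)\right),\qquad
V(t,x)=\inf_{u\in\A(t,x)}\J(t,x;u).
\]

\section{The verification theorem}\label{sec:ver}

For $u\in U$, the random operator associated with \eqref{eq:state} is
\[
A^uG(s,y)=\partial_tG(s,y)+\tfrac12\sigma^2(s,y,u)\,\partial_{xx}G(s,y)+\bigl(b(s,y,u)+\alpha_s\sigma(s,y,u)\bigr)\partial_xG(s,y).
\]
A random field $G$ is called adapted if $G(s,y)$ is $\mathcal{G}_s$-measurable for each $(s,y)$. As in \cite{LPR}, we need It\^o's formula for such a field. This is the simplest case of the It\^o--Wentzell formula (see \cite[Section 2.2]{dRP} for general versions). Since the usual statements differ in their regularity assumptions, we include a derivation.

\begin{lemma}\label{lem:ito}
Let $G$ be an adapted field which is almost surely in $C^{1,2}(Q)$, and let $u\in\A(t,x)$. Then, for $t\le s<\tau$,
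\[
G(s,X_s)=G(t,x)+\int_t^sA^{u_q}G(q,X_q)\,dq+M_s,\qquad
M_s=\int_t^s\sigma(q,X_q,u_q)\,\partial_xG(q,X_q)\,d\tilde B_q.
\]
\end{lemma}

\begin{proof}
By stopping, we may suppose that $(s,X_s)$ stays in a rectangle $[t,T']\times[c,d]\subset Q$. Let $G_n(s,\cdot)$ be the $n$th Bernstein polynomial of $G(s,\cdot)$ on $[c,d]$. It is a finite sum of terms $G(s,y_j)p_j(y)$, with deterministic points $y_j$ and polynomials $p_j$. Hence the formula holds for $G_n$, by the ordinary It\^o formula and the product rule.

For $f\in C^i([c,d])$, the $i$th derivatives of the Bernstein polynomials of $f$ converge to $f^{(i)}$ and are bounded by $\sup|f^{(i)}|$ \cite[Chapter 1]{Lor}. Also, $\partial_tG_n$ is the Bernstein polynomial of $\partial_tG$. So, almost surely, $G_n$, $\partial_tG_n$, $\partial_xG_n$ and $\partial_{xx}G_n$ converge boundedly on the rectangle to their counterparts for $G$. The Lebesgue integrals therefore converge almost surely. The stochastic integrals converge in probability, because $\int\sigma^2(\partial_xG_n-\partial_xG)^2dq\to0$ almost surely.
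\end{proof}

\begin{theorem}\label{thm:ver}
In the setting of Section \ref{sec:problem}, let $G$ be an adapted field such that, almost surely, $G\in C^{1,2}(Q)\cap C(\bar Q)$ and
\begin{equation}\label{eq:hjb}
|G(s,y)|\le K(1+|y|^m),\qquad \inf_{u\in U}\{A^uG(s,y)+\ell(s,y,u)\}=0,\qquad (s,y)\in Q,
\end{equation}
where $K\in L^2(\Omega)$ and $m\in\mathbb{N}$. Let $(t,x)\in Q$, and suppose that for every $u\in\A(t,x)$,
\begin{equation}\label{eq:term}
\E\sup_{t\le s\le\tau}|X_s|^{\max(2m,k)}<\infty
\qquad\text{and}\qquad
\E\,G(\tau,X_\tau)=\E\,\psi(\tau,X_\tau).
\end{equation}
Then every $u\in\A(t,x)$ satisfies
\begin{equation}\label{eq:id}
\J(t,x;u)=\E\,G(t,x)+\E\int_t^\tau\Delta_s\,ds,\qquad
\Delta_s:=A^{u_s}G(s,X_s)+\ell(s,X_s,u_s).
\end{equation}
In particular:
\begin{description}
\item[a)] $\E\,G(t,x)\le\J(t,x;u)$ for every $u\in\A(t,x)$.
\item[b)] Let $u^*\in\A(t,x)$ have state $X^*$ and exit time $\tau^*$. If $u_s^*$ minimizes $u\mapsto A^uG(s,X_s^*)+\ell(s,X_s^*,u)$ over $U$ for $t\le s<\tau^*$, then $\E\,G(t,x)=\J(t,x;u^*)=V(t,x)$.
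\end{description}
\end{theorem}

\begin{proof}
The process $Z_s=G(s,X_s)+\int_t^s\ell(q,X_q,u_q)\,dq$ is continuous on $[t,\tau]$. With $\|X\|=\sup_{[t,\tau]}|X|$,
\[
|Z_s|\le K(1+\|X\|^m)+C\int_t^T(1+\|X\|^k+|u_q|^k)\,dq,
\]
and this bound is integrable by \eqref{eq:term} and the Cauchy--Schwarz inequality. Lemma \ref{lem:ito} gives $Z_s=G(t,x)+\int_t^s\Delta_q\,dq+M_s$ for $s<\tau$, and $\Delta\ge0$ by \eqref{eq:hjb}.

Let $\tau_n$ be the first time $s\ge t$ at which
\[
|M_s|+\frac{1}{\operatorname{dist}\bigl((s,X_s),\R^2\setminus Q\bigr)}\ge n.
\]
The left side is adapted and continuous on $[t,\tau)$, and tends to infinity as $s\uparrow\tau$. Thus $\tau_n<\tau$ and $\tau_n\uparrow\tau$. Stopped at $\tau_n$, the process $M$ is a bounded local martingale, so
\[
\E\,Z_{\tau_n}=\E\,G(t,x)+\E\int_t^{\tau_n}\Delta_s\,ds.
\]
Let $n\to\infty$, using dominated convergence on the left and monotone convergence on the right. Since $\E\,Z_\tau=\J(t,x;u)$ by \eqref{eq:term}, we obtain \eqref{eq:id}. Now \textbf{a)} holds because $\Delta\ge0$, and \textbf{b)} because $\Delta=0$ for $u^*$.
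\end{proof}

\begin{rmk}
Applied at each $(t,x)\in Q$, this gives \cite[Theorem 3.2]{LPR}, without the hypothesis $|\partial_xG(s,y)|\le J(1+|y|^n)$, $J\in L^4(\Omega)$, made there.
\end{rmk}

\section{The converse-type theorem}\label{sec:conv}

We now drop \eqref{eq:dec} and let $\tG=\{\tilde{\mathcal{G}}_s\}$ be any filtration containing $\mathbf{F}$.

\begin{defi}[Forward integral \cite{RV}]
For a measurable process $h$ with integrable paths,
\begin{equation}\label{eq:fwd}
\int_t^sh_q\,d^-B_q=\lim_{\varepsilon\downarrow0}\int_t^sh_q\,\frac{B_{(q+\varepsilon)\wedge T}-B_q}{\varepsilon}\,dq,
\end{equation}
whenever the limit exists in probability.
\end{defi}

The market has interest rate $r$, stock return $\tilde r$ and volatility $\sigma$. They satisfy the same conditions as in \cite[Theorem 4.5]{LPR}.

\begin{assumption}\label{hyp}
The processes $r,\tilde r,\sigma$ are measurable and $\mathbf{F}$-adapted. The processes $r$ and $\sigma$ are bounded, $\sigma\ge c$ for a constant $c>0$, and $\lambda:=\tilde r-r$ belongs to $L^2([0,T])$ almost surely.
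\end{assumption}

After a change on a $ds\otimes dP$-null set, which affects no integral, these processes are progressive. The bond price $R_s=\exp\int_0^sr_q\,dq$ has Lipschitz paths, and both $R$ and $1/R$ are bounded.

Fix $t\in[0,T)$ and $x\in\R$. A $\tG$-progressive process $u\in L^2([t,T]\times\Omega)$ is \emph{admissible} if the wealth equation
\begin{equation}\label{eq:wealth}
X_s=x+\int_t^s(r_qX_q+\lambda_qu_q)\,dq+\int_t^s\sigma_qu_q\,d^-B_q,\qquad s\in[t,T],
\end{equation}
has a unique solution. Uniqueness is automatic, since the difference $D$ of two solutions satisfies $D_s=\int_t^sr_qD_q\,dq$. Admissibility does not depend on $x$, since we may add a multiple of $R_s/R_t$ to a solution. By linearity, the admissible controls form a vector space, and $X$ is linear in $(x,u)$.

For a constant $a>0$, the cost is
\begin{equation}\label{eq:cost}
\J(t,x;u)=\E\left(a\int_t^Tu_s^2\,ds-\frac{X_T}{R_T}\right).
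\end{equation}
An admissible control is \emph{optimal} if its cost is finite and is minimal among the admissible controls of finite cost. Finiteness is implicit in \cite{LPR}, where the cost is differentiated at the optimum, and it cannot be omitted (see Remark \ref{rmk:conv}).

\begin{theorem}\label{thm:conv}
Assume Hypothesis \ref{hyp}, and let $u^*$ be optimal for \eqref{eq:cost} at one initial point $(t,x)$. Then
\[
W_s=B_s-B_t-\int_t^s\frac{2aR_qu_q^*-\lambda_q}{\sigma_q}\,dq,\qquad s\in[t,T],
\]
is a $\tG$-Brownian motion. In particular $B$ is a $\tG$-semimartingale on $[t,T]$, which is the whole time interval when $t=0$.
\end{theorem}

\begin{proof}
Let $\rho_n=T\wedge\inf\{s\ge t:\int_t^s|\lambda_q|\,dq\ge n\}$, and let $\rho$ be a $\tG$-stopping time with $t\le\rho\le\rho_n$. Set
\[
v_s=\frac{R_s}{\sigma_s}\mathbf{1}_{(t,\rho]}(s),\qquad
Y_s=R_s\left(B_{s\wedge\rho}-B_t+\int_t^{s\wedge\rho}\frac{\lambda_q}{\sigma_q}\,dq\right).
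\]
The bounded control $v$ is admissible, and $Y$ is its wealth from initial capital $0$. Indeed, the quotient in \eqref{eq:fwd} is the derivative of $B^\varepsilon_q=\varepsilon^{-1}\int_q^{q+\varepsilon}B_{p\wedge T}\,dp$, and $B^\varepsilon\to B$ uniformly. Integration by parts therefore shows that $\int_t^s\sigma v\,d^-B$ is the pathwise Riemann--Stieltjes integral $\int_t^{s\wedge\rho}R\,dB$. The ordinary product rule then gives $dY=(rY+\lambda v)\,ds+\sigma v\,d^-B$.

The variables $Y_T/R_T$ and $W_\rho$ are integrable because $\rho\le\rho_n$. Moreover $Y_T/R_T-2a\int_t^Tu_s^*v_s\,ds=W_\rho$. Hence, for every $y\in\R$,
\[
0\le\J(t,x;u^*+yv)-\J(t,x;u^*)=-y\,\E\,W_\rho+ay^2\,\E\int_t^Tv_s^2\,ds.
\]
It follows that $\E\,W_\rho=0$.

For $t\le s\le s'\le T$ and $A\in\tilde{\mathcal{G}}_s$, apply this to $\rho=s'\wedge\rho_n$ and to $\rho=(s\mathbf{1}_A+s'\mathbf{1}_{A^c})\wedge\rho_n$. Subtracting gives $\E\bigl(\mathbf{1}_A(W_{s'\wedge\rho_n}-W_{s\wedge\rho_n})\bigr)=0$. Almost surely $\rho_n=T$ for large $n$, so $W$ is a continuous local martingale and $B$ is a semimartingale on $[t,T]$. Finally, $W$ has quadratic variation $s-t$, so it is a Brownian motion by L\'evy's characterization.
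\end{proof}

Completing a square now tells us exactly when an optimal control exists.

\begin{cor}\label{cor:iff}
Under Hypothesis \ref{hyp}, an optimal control for \eqref{eq:cost} at $(t,x)$ exists if and only if there is a $\tG$-progressive process $\alpha$ such that
\[
\lambda+\sigma\alpha\in L^2([t,T]\times\Omega)
\]
and $W_s=B_s-B_t-\int_t^s\alpha_q\,dq$ is a $\tG$-Brownian motion on $[t,T]$. In that case the optimal control is $u^*=(\lambda+\sigma\alpha)/(2aR)$, up to a $ds\otimes dP$-null set.
\end{cor}

\begin{proof}
Necessity is Theorem \ref{thm:conv}. Conversely, let $\alpha$ be as stated. Its paths are square integrable by Hypothesis \ref{hyp}. Take a progressive $u\in L^2([t,T]\times\Omega)$ and put $h=\sigma u\mathbf{1}_{[t,s]}$. As in \cite{RV}, the ordinary and stochastic Fubini theorems turn the integral on the right of \eqref{eq:fwd} into
\[
\int_t^Th_q^\varepsilon\,(dW_q+\alpha_q\,dq),\qquad h_q^\varepsilon=\frac1\varepsilon\int_{q-\varepsilon}^qh_p\,dp.
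\]
Since $h^\varepsilon\to h$ in $L^2([t,T])$ almost surely, the forward integral exists and equals the It\^o integral. So $u$ is admissible, and solving the linear equation \eqref{eq:wealth} gives
\[
\frac{X_T}{R_T}=\frac{x}{R_t}+2a\int_t^Tu_su_s^*\,ds+\int_t^T\frac{\sigma_su_s}{R_s}\,dW_s.
\]
The last term has mean zero. Hence $\J(t,x;u)$ is finite and equals $\J(t,x;u^*)+a\,\E\int_t^T(u_s-u_s^*)^2ds$.
\end{proof}

\begin{rmk}\label{rmk:conv}
Theorem \ref{thm:conv} contains \cite[Theorem 4.5]{LPR}. In the proof given there the initial time ranges over $[0,T)$, whereas we need only $t=0$. We also do not assume that step perturbations are admissible \cite[Hypothesis 4.4.1]{LPR}. Two points that we have made explicit are necessary. To see this, take $r=\tilde r=0$ and $\sigma=1$.
\begin{itemize}
\item[i)] Optimality from a time $t>0$ says nothing about $[0,t]$. For $\tilde{\mathcal{G}}_s=\mathcal{F}_{s\vee t}$, the control $0$ is optimal from time $t$. But $B$ is not a semimartingale on $[0,t]$, because it has infinite variation and the filtration is constant there.
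\item[ii)] The cost $-\infty$ must be excluded. For $\tilde{\mathcal{G}}_s\equiv\mathcal{F}_T$, the process $B$ is again not a semimartingale. Choose an $\mathcal{F}_{T/2}$-measurable positive integer $N$ with $\E\sqrt N=\infty$, and divide $(T/2,T]$ into $N$ equal intervals. On each of them let $u$ be the sign of the increment of $B$, and put $u=0$ on $[0,T/2]$. This bounded step control is admissible, and $X_T-x$ is the sum of the absolute increments. Its mean is $\sqrt{T/\pi}\,\E\sqrt N$, so $\J(0,x;u)=-\infty$.
\end{itemize}
\end{rmk}

\section{Application to an insider who knows a future value of the noise}\label{sec:ex}

Let $B$ be defined up to a time $T_1\ge T$, and let $L=B_{T_1}$. It is classical (see \cite{ito} and \cite[Chapter VI]{Pro}) that \eqref{eq:dec} holds with
\[
\alpha_s=\frac{B_{T_1}-B_s}{T_1-s},\qquad\text{so that}\qquad \E\,\alpha_s^2=\frac1{T_1-s}.
\]
In both examples $dX_s=u_s\,dB_s$, and the cost is $\E\bigl(a\int_t^Tu_s^2\,ds-X_T\bigr)$.

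\begin{example}
Let $T_1>T$. This is a version of \cite[Example 5.1]{LPR} without interest. Take $\mathcal{O}=U=\R$, $t_0=0$ and
\[
G(s,y)=-y+\frac1{4a}\int_0^s\alpha_q^2\,dq-\frac1{4a}\log\frac{T_1}{T_1-T}.
\]
Then $A^uG+au^2=a\bigl(u-\alpha_s/(2a)\bigr)^2$. The process $\alpha$ is continuous and Gaussian on $[0,T]$, so \eqref{eq:hjb} and \eqref{eq:term} hold with $m=1$ and $k=2$, and $\alpha/(2a)$ is admissible. By Theorem \ref{thm:ver} this control is optimal, and
\[
V(t,x)=-x-\frac1{4a}\log\frac{T_1-t}{T_1-T}.
\]
\end{example}

\begin{example}
Let $T_1=T$. Then $B$ is still a $\mathbf{G}$-semimartingale on $[0,T]$, but $\E\int_t^T\alpha_s^2\,ds=\infty$ for every $t<T$. The decomposition of a continuous semimartingale is unique, so Corollary \ref{cor:iff} shows that there is no optimal control of finite cost. Thus the equivalence announced in the abstract of \cite{LPR}, between the existence of an optimal control and the semimartingale property, needs the integrability condition of Corollary \ref{cor:iff}. The two theorems of \cite{LPR} are not affected.
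\end{example}

\begin{thebibliography}{99}
\small

\bibitem{AI} S. Ankirchner and P. Imkeller. Finite utility on financial markets with asymmetric information and structure properties of the price dynamics. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 41:479--503, 2005.

\bibitem{BO} F. Biagini and B. {\O}ksendal. A general stochastic calculus approach to insider trading. \emph{Appl. Math. Optim.}, 52:167--181, 2005.

\bibitem{CR} R. Coviello and F. Russo. Modeling financial assets without semimartingales. arXiv:math/0606642, 2006.

\bibitem{dRP} G. dos Reis and V. Platonov. It\^o--Wentzell--Lions formula for measure dependent random fields under full and conditional measure flows. arXiv:1910.01892, 2019.

\bibitem{FS} W. H. Fleming and H. M. Soner. \emph{Controlled Markov Processes and Viscosity Solutions}. Springer, second edition, 2006.

\bibitem{ito} K. It\^o. Extension of stochastic integrals. In \emph{Proceedings of the International Symposium on Stochastic Differential Equations (Kyoto, 1976)}, pages 95--109. Wiley, 1978.

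\bibitem{LZ} K. Larsen and G. \v{Z}itkovi\'c. On the semimartingale property via bounded logarithmic utility. \emph{Ann. Finance}, 4:255--268, 2008. arXiv:0706.0468.

\bibitem{LNN} J. A. Le\'on, R. Navarro and D. Nualart. An anticipating calculus approach to the utility maximization of an insider. \emph{Math. Finance}, 13:171--185, 2003.

\bibitem{LPR} J. A. Le\'on, L. Peralta and I. Rodr\'iguez. HJB equation for maximization of wealth under insider trading. arXiv:2308.04680, 2023.

\bibitem{Lor} G. G. Lorentz. \emph{Bernstein Polynomials}. Chelsea, second edition, 1986.

\bibitem{Pham} H. Pham. \emph{Continuous-time Stochastic Control and Optimization with Financial Applications}. Springer, 2009.

\bibitem{PK} I. Pikovsky and I. Karatzas. Anticipative portfolio optimization. \emph{Adv. in Appl. Probab.}, 28:1095--1122, 1996.

\bibitem{Pro} P. E. Protter. \emph{Stochastic Integration and Differential Equations}. Springer, second edition, 2004.

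\bibitem{RV} F. Russo and P. Vallois. Forward, backward and symmetric stochastic integration. \emph{Probab. Theory Related Fields}, 97:403--421, 1993.

\end{thebibliography}

\end{document}
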